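\documentclass{article}
\usepackage{amssymb, amsmath}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\title{Average of Recentered Subposteriors for Rough Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Wu and Robert approximate a posterior based on $N$ observations by splitting the data into $K$ subsets, raising each subset likelihood to the power $K$, and averaging the recentered subposteriors. The method rests on the idea that the power $K$ divides the covariance by $K$. In this article, we ask what is left of this idea when the log-likelihood has no second derivative. It can then fail for nearly every subset. In Bayesian quantile regression, the average has the right shape if and only if $K=o(\sqrt N)$, and it collapses to a point mass when $K\gg\sqrt N$. For $s$-H\"older scores the critical exponent of $K$ is $s$. We prove that the covariance of the average is nevertheless correct, for Lipschitz log-likelihoods and subsets of any size $\gg\log N$. This needs a continuity condition on the data, which cannot be dropped but can always be enforced by a random tilt. After the collapse in quantile regression, the covariance is carried by a vanishing fraction of the subsets, and both Wasserstein barycenters and precision averaging lose it. Summing the recentered draws, instead of pooling them, restores the Gaussian limit.
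\end{abstract}

\section{Introduction}
Many divide-and-conquer MCMC methods run their chains on rescaled subposteriors, in which the likelihood of each of $K$ subsets is raised to the power $K$ (\cite{Minsker}). The outputs are combined by a Wasserstein barycenter (\cite{WASP}, \cite{SS}), by averaging quantiles (\cite{PIE}), by averaging precisions (\cite{Swiss}), or, in the method of Wu and Robert \cite{WR}, by recentering the subposteriors and taking their mixture (see also \cite{XL}). The proofs that the result has the right spread expand the subset log-likelihood around its maximum. They use three derivatives in \cite{WR} and \cite{PIE}, and six derivatives with bounded $K$ in \cite{SS}. The ordinary Bernstein-von Mises theorem needs no second derivative of the log-likelihood (\cite{CH}, \cite{Brunel}), so these conditions may look like a convenience. However, the power $K$ multiplies the remainder of the expansion by $K$. The results on growing powers that we know of concern point estimation (\cite{JPW}) or concentration at the maximum likelihood estimator (\cite{Ray}). Does the power $K$ still give the right spread when the likelihood is rough?

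Our answer has three parts. First, the shape of the average does require smoothness, and we determine how many subsets are allowed for H\"older scores and for quantile regression. Second, the covariance of the average remains correct far beyond these limits, even when almost all subposteriors are much too narrow. Third, this property belongs to the mixture of \cite{WR}, whose covariance is the arithmetic mean of the subset covariances. The other three combination rules do not have it.

The mechanism is known in physics as statistical tilt symmetry. For a particle in a quadratic well perturbed by a translation-invariant random potential, the expected thermal variance does not depend on the perturbation (\cite{SVBO}). At low temperature it comes from rare realizations with two nearly equal minima (\cite{MLD}). A subset log-likelihood has no such exact symmetry, and its approximation error is again multiplied by $K$. We replace the symmetry by an integration by parts in the data, in the manner of Stein \cite{Stein}, performed on a smooth component of their law as in \cite{BC}. A second identity of the same kind shows that $K$ subsets always contain enough of the rare realizations for the law of large numbers to hold.

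Section 2 states the general results. Section 3 works out two examples analytically, and Section 4 concludes. The proofs are collected in the Appendix.

\section{Averaging and Recentering Rough Subposteriors}
The data are $N=KM$ independent observations with law $P$, split into subsets $\mathcal X_i=\{x_{ij}\}_{j=1}^M$, $i=1,\dots,K$. The parameter set $\Theta\subset\R^d$ is compact and convex, $\theta_0$ is an interior point, and the prior density $\pi$ is continuous and positive on $\Theta$. The log-likelihood $\ell(\theta,x)$ may be misspecified or unnormalized. Put
\[
\ell_i(\theta)=\sum_{j=1}^M\ell(\theta,x_{ij}),\qquad \pi_i(\theta)\propto\exp\{K\ell_i(\theta)\}\pi(\theta).
\]
Let $\hat\theta$ maximize $\sum_i\ell_i$. Let $\theta_i^*$ and $\Sigma_i$ be the mean and covariance of $\pi_i$, let $Q_i$ be the law of $\sqrt N(\theta-\theta^*_i)$ under $\pi_i$, and set
\[
\bar\theta^*=\frac1K\sum_{i=1}^K\theta_i^*,\qquad \bar\Sigma=\frac1K\sum_{i=1}^K\Sigma_i,\qquad \bar Q=\frac1K\sum_{i=1}^KQ_i .
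\]
The average of recentered subposteriors (AR) is the law of $\theta_c+t/\sqrt N$ with $t\sim\bar Q$. Its center $\theta_c$ is $\bar\theta^*$ or a corrected version of it (\cite[Remark 1]{WR}), and its covariance is $\bar\Sigma$. We also consider the variant in Algorithm 1, which has the same mean and covariance. Monte Carlo error is ignored throughout.

\medskip
\begin{algorithm}[H]
\caption{Sum of Recentered Subposteriors}
\SetKwInOut{Input}{Input}
\Input{Subsets $\mathcal X_1,\dots,\mathcal X_K$ and a rule for the center $\theta_c$.}
\For{$i=1$ \KwTo $K$ (in parallel)}{Compute $\theta_i^*$ and draw $\theta_i$ from $\pi_i$.}
\KwResult{The draw $\theta_c+K^{-1/2}\sum_{i=1}^K(\theta_i-\theta_i^*)$.}
\end{algorithm}
\medskip

Apart from an exponential moment, the first two assumptions are the usual ones for nonsmooth M-estimators (\cite[Theorem 5.23]{vdV}).

\head{Assumption 1:} $|\ell(\theta,x)-\ell(\theta',x)|\le B(x)\|\theta-\theta'\|$, where $\E e^{cB(X)}<\infty$ for some $c>0$. For $P$-almost every $x$, $\ell(\cdot,x)$ is differentiable at $\theta_0$, with gradient $\dot\ell(x)$.

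\head{Assumption 2:} The function $R(\theta)=\E[\ell(\theta,X)-\ell(\theta_0,X)]$ is negative for $\theta\ne\theta_0$, and $R(\theta_0+h)=-\frac12h^THh+o(\|h\|^2)$ with $H$ positive definite.

\medskip
The next assumption says that some part of the data, however small, can be moved along curves, and that this moves the score in all directions of interest. Write $\theta=(\alpha,\beta)$, where $\beta\in\R^k$ is of interest and $\alpha$ may be absent.

\head{Assumption 3:} There are $p>0$, independent variables $A\sim\mathcal U(0,1)$ and $Z$, and a measurable map $\chi$, such that $P\ge p\,\mathrm{Law}(\chi(A,Z))$ and the following holds for $\theta$ near $\theta_0$. The derivatives
\[
g(\beta,a,z)=\partial_a\,\ell(\theta,\chi(a,z)),\qquad D(\beta,a,z)=\nabla_\beta\, g(\beta,a,z)
\]
exist, do not depend on $\alpha$, and are bounded and uniformly continuous in $(\beta,a)$, uniformly in $z$. Moreover $\E D_0D_0^T$ is invertible, where $D_0=D(\beta_0,A,Z)$.

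\head{Assumption 4:} $K\to\infty$, $M\to\infty$ and $\log K=o(M)$.

\medskip
Under Assumptions 1 and 2, the full posterior is within $o_P(1)$ of $\mathcal N(\hat\theta,H^{-1}/N)$ in total variation (\cite{CH}). We say that AR \emph{has the right shape} if $|\bar Q-\mathcal N(0,H^{-1})|_{TV}\to0$ in probability. It then approximates the posterior as soon as $\theta_c=\hat\theta+o_P(N^{-1/2})$. We say that AR \emph{collapses} if $\bar Q(\|t\|>\epsilon)\to0$ in probability for every $\epsilon>0$. Its total variation distance to the posterior then tends to the maximal value one, whatever the center. A superscript $\beta$ denotes the $\beta$-block of a matrix, and $V=(H^{-1})^\beta$.

\head{Theorem 1:} Under Assumptions 1--4,
\[
N\bar\Sigma^\beta\to V\quad\text{in }L^2 .
\]
Moreover, for independent draws $\theta_i=(\alpha_i,\beta_i)$ from the $\pi_i$, the conditional law of $\sqrt N\,K^{-1/2}\sum_i(\beta_i-\beta_i^*)$ given the data converges weakly to $\mathcal N(0,V)$, in probability.

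\head{Corollary 1:} If also $\E\theta_1^*-\theta_0=o(N^{-1/2})$, then $\bar\theta^*=\hat\theta+o_P(N^{-1/2})$, and $\mathcal N(\bar\beta^*,\bar\Sigma^\beta)$ is within $o_P(1)$ of the marginal posterior of $\beta$ in total variation.

\medskip
The shape behaves differently. In the worst case, $N^\gamma$ subsets require $1+\gamma$ derivatives.

\head{Theorem 2:} Let $0<s<1$. Consider models satisfying Assumptions 1 and 2 for which, on a ball around $\theta_0$, $R$ is $C^2$ and
\[
\|\nabla\ell(\theta,x)-\nabla\ell(\theta',x)\|\le C\|\theta-\theta'\|^s\quad\text{for all }x .
\]
(i) If $K=o(N^s/\log N)$, then AR has the right shape.\\
(ii) One such model, which is correctly specified and satisfies Assumption 3 with $k=d=1$, has the following property. For every $\gamma\in(s,1)$ there is a sequence $(K,M)$ with $K\sim N^\gamma$ along which AR collapses, although $N\bar\Sigma\to H^{-1}$.

\head{Remark 1:} The idea of Theorem 1 is as follows. Let $u=\sqrt M(\theta-\theta_0)$ and add a tilt $h^Tu$ to $\ell_1$. The derivative in $h$ of the subposterior mean of $u$ is exactly $N\Sigma_1$. Over a tilt of order one this mean must move by about $H^{-1}h$, whether it does so smoothly or by rare jumps. So $N\Sigma_1$ is close to $H^{-1}$ on average over tilts, and Assumption 3 lets the randomness of the data perform this average.

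\head{Remark 2:} Assumption 3 cannot be dropped (Example 2), but it can always be enforced. Attach to each observation an independent $\zeta$, uniform on $[-\epsilon,\epsilon]^d$ for a fixed $\epsilon>0$, and use $\ell(\theta,x)+\zeta^T\theta$. This leaves $R$ and $H$ unchanged. Moving a randomly chosen coordinate $\zeta_m=\epsilon(2a-1)$ gives Assumption 3 with $k=d$ and $g=2\epsilon\theta_m$. Hence the tilted subposteriors satisfy $N\bar\Sigma\to H^{-1}$ under Assumptions 1, 2 and 4 alone. The center should be computed without the tilt.

\section{Examples}
\head{Example 1:} (Bayesian Quantile Regression) Let $y=x^T\theta_0+e$ with $x=(1,\tilde x)\in\R^d$ and $d\ge2$. The covariate $\tilde x$ is bounded and has a density which is bounded away from zero on some cube. The error $e$ is independent of $x$, with $\mathbb P(e<0)=\tau\in(0,1)$, and has a bounded density $f$ which is continuous and positive at $0$. Take the uniform prior on $\Theta$ and the asymmetric Laplace log-likelihood
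\[
\ell(\theta,(x,y))=-\rho_\tau(y-x^T\theta),\qquad \rho_\tau(r)=r(\tau-1\{r<0\}).
\]
Assumptions 1 and 2 hold with $H=f(0)\E xx^T$. Let $\alpha$ be the intercept and $\beta$ the slopes. For Assumption 3, take $\tilde x$ uniform on the cube, condition on $e$ exceeding a small positive constant, and move a randomly chosen coordinate $\tilde x_m$ with $e$ held fixed. Near $\theta_0$ we then have $\ell=-\tau\{e-x^T(\theta-\theta_0)\}$, so $g$ is a nonzero constant times $\beta_m-\beta_{0m}$. Thus Theorem 1 applies to the slopes.

\head{Theorem 3:} In this model, under Assumption 4, AR has the right shape if and only if $K/\sqrt N\to0$. If $K/\sqrt N\to\infty$, then AR collapses and
\[
N\Sigma_1\to0\ \text{ in probability},\qquad\text{while}\qquad \frac1K\sum_{i=1}^KN\Sigma_i^\beta\to V\ \text{ in }L^2 .
\]

So when $K\gg\sqrt N$, a vanishing fraction of the subsets carries the whole covariance of the slopes. This separates the combination rules. The Wasserstein barycenter is the law of $K^{-1}\sum_i\theta_i$ under some coupling of the $\pi_i$ (\cite{AC}), and quantile averaging is its one-dimensional case. Under either rule the standard deviation of a slope is at most $K^{-1}\sum_i(\tr\Sigma_i^\beta)^{1/2}$. This is $o_P(N^{-1/2})$, because $(N\tr\Sigma_1^\beta)^{1/2}$ tends to zero in probability and is bounded in $L^2$. The covariance $(K^{-1}\sum_i\Sigma_i^{-1})^{-1}$ used in \cite{Swiss} is $o_P(1/N)$, because for each $\epsilon>0$ at least half of the $\Sigma_i$ are below $\epsilon I/N$ with probability tending to one. Table 1 summarizes the comparison.

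\begin{table}[h!]
\centering
\begin{tabular}{|| l | c | c ||}
\hline
Combination rule & $N\times$ covariance & Centered law, scaled by $\sqrt N$\\ \hline
Barycenter, quantile averaging & $0$ & point mass\\ \hline
Precision averaging & $0$ & point mass\\ \hline
AR & $V$ & point mass\\ \hline
Algorithm 1 & $V$ & $\mathcal N(0,V)$\\ \hline
\end{tabular}
\caption{Limits for the slopes in Example 1 when $K\gg\sqrt N$ and $M\gg\log N$.}
\end{table}

A limit of about $\sqrt N$ subsets is known for averaged quantile regression estimators, where it is caused by bias (\cite{VCC}). The limit in Theorem 3 is present even without bias. Suppose that $\tau=1/2$ and $f$ is symmetric. If $\Theta$ is a ball centered at $\theta_0$, the reflection $e\mapsto-e$ gives $\E\theta_1^*=\theta_0$. For any other $\Theta$ the bias is $O(e^{-cM})$ by Lemma 1(b) below, so Corollary 1 applies. For $K\gg\sqrt N$, the AR law of the slopes is therefore asymptotically singular to their posterior, while the Gaussian law with the same mean and covariance approximates that posterior in total variation.

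\head{Example 2:} (Laplace Location Model) Let $\ell(\theta,x)=-|x-\theta|$, with Laplace data and a uniform prior. Assumptions 1 and 2 hold with $H=1$, but the score takes only the values $\pm1$. Let $M\to\infty$ and $K/M\to\infty$. If $M$ is odd, the slope of $\ell_i$ is at least one in absolute value on every linear piece. Lemma 5(a) below gives $\Sigma_i\le C/K^2$, so $N\bar\Sigma\to0$. If $M$ is even, $\ell_i$ is constant between the two middle observations. With probability bounded away from zero, these lie in $\Theta$ and are more than $1/M$ apart, and then $\Sigma_i\ge c/M^2$ by Lemma 5(b). So $N\bar\Sigma\to\infty$ in probability. Without Assumption 3, the limit can thus be $0$ or $\infty$ according to the parity of $M$. With the tilt of Remark 2 and $\log K=o(M)$, it is $1$ in both cases.

\section{Conclusion}
For rough likelihoods, the power $K$ divides the covariance by $K$ only on average over the subsets. The mixture of Wu and Robert takes exactly this average. It keeps the right covariance after it has lost the right shape, and Algorithm 1 recovers the shape from the same chains. Our results concern a fixed dimension, a compact parameter set and exact draws. We have not determined the variance of the intercept in Example 1 without a tilt, nor the behaviour at the critical exponent in Theorem 2.

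\section{Appendix}
We first prove six lemmas and then the theorems. The positive constants $c,C$ do not depend on $K$ or $M$ and may change from line to line. We write $\langle\cdot\rangle$ for expectation under $\pi_1$, and inside brackets a prime denotes an independent copy under $\pi_1$. Put $\Theta_\delta=\{\|\theta-\theta_0\|\le\delta\}$ and
\[
u=\sqrt M(\theta-\theta_0),\qquad \Lambda(u)=\ell_1(\theta)-\ell_1(\theta_0),\qquad w=\frac{H^{-1}}{\sqrt M}\sum_{j=1}^M\dot\ell(x_{1j}),\qquad v=u_\beta-w_\beta .
\]
Since $\E\dot\ell=\nabla R(\theta_0)=0$ and $\|\dot\ell\|\le B$, all moments of $w$ are bounded.

\head{Lemma 1:} Under Assumptions 1 and 2:\\
(a) $\E\langle\|u-w\|^q\rangle\to0$ for every $q>0$, as $K,M\to\infty$;\\
(b) for each $\delta>0$, $\E\,\pi_1(\Theta\setminus\Theta_\delta)\le Ce^{-cM}$.

\head{Proof:} (b) Choose $\epsilon>0$ such that $R\le-4\epsilon$ outside $\Theta_\delta$, and a ball around $\theta_0$ on which $R\ge-\epsilon$. Apply Cram\'er's bound to $M^{-1}\sum_jB(x_{1j})$ and to the log-likelihood ratios on a finite net of $\Theta$. Outside an event of probability $Ce^{-cM}$, this gives
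\begin{equation}\label{ulln}
\sup_\Theta\big|M^{-1}\{\ell_1(\theta)-\ell_1(\theta_0)\}-R(\theta)\big|\le\epsilon ,
\end{equation}
and then $\pi_1(\Theta\setminus\Theta_\delta)\le Ce^{-\epsilon N}$.

(a) By Assumption 2 and compactness, $-C\|u\|^2\le\E\Lambda(u)\le-c\|u\|^2$. The maximal inequalities for classes that are Lipschitz in the parameter (\cite[Theorems 2.7.11, 2.14.2 and 2.14.5]{vdVW}) give
\[
\Big\|\sup_{\|u\|\le r}|\Lambda(u)-\E\Lambda(u)|\Big\|_{L^q}\le C_q\,r .
\]
Summing over dyadic $r$, we find that $\Gamma=\sup_u|\Lambda(u)-\E\Lambda(u)|/(1+\|u\|)^{3/2}$ is bounded in every $L^q$. On the unit ball, $\Lambda\ge-C-3\Gamma$. If $r_*=C_1(1+\Gamma)^2$ with $C_1$ large, then $\Lambda(u)\le-c\|u\|^2/2-C-3\Gamma$ for $\|u\|\ge r_*$. In that region the density of $u$ is therefore at most $Ce^{-cK\|u\|^2}$. Hence $\pi_1(\|u\|\ge r_*)\to0$, and $\E\langle\|u-w\|^q\rangle$ is bounded for every $q$. It remains to prove that $\pi_1(\|u-w\|>\epsilon,\ \|u\|\le r_*)\to0$ in probability for each $\epsilon>0$.

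By \cite[Lemma 19.31]{vdV} and Assumption 2,
\[
\Lambda(u)=\tfrac12w^THw-\tfrac12(u-w)^TH(u-w)+o_P(1)
\]
uniformly on bounded sets. The variables $r_*$ and $w$ are tight. So for some $\epsilon'>0$ depending only on $\epsilon$ and $H$, with probability tending to one, the values of $\Lambda$ on $\{\|u-w\|\le\epsilon'\}$ exceed those on $\{\|u-w\|>\epsilon,\ \|u\|\le r_*\}$ by at least $\epsilon'$. The mass of the latter set is then at most $C(r_*/\epsilon')^de^{-K\epsilon'}=o_P(1)$. \hfill$\square$

\medskip
We now set up the integration by parts. By Assumption 3, we may generate $x_{1j}$ as $\chi(A_j,Z_j)$ if $\eta_j=1$, and from the residual law otherwise. Here $\eta_j$ is Bernoulli$(p)$ and all the underlying variables are independent.

There is a bounded function $\xi(a,z)\in\R^k$, which is $C^1$ in $a$ with bounded derivative, vanishes for $a$ near $0$ and $1$, and satisfies $p\,\E[\xi(A,Z)D_0^T]=I_k$. Indeed, truncating and mollifying $D(\beta_0,\cdot,z)$ gives a function $\xi_0$ with this regularity which is as close to $D_0$ in $L^2$ as we wish. Then $\E\xi_0D_0^T$ is invertible, and we take $\xi=(p\,\E\xi_0D_0^T)^{-1}\xi_0$. With $\xi_j=\eta_j\xi(A_j,Z_j)$, define
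\[
S=-\frac1{\sqrt M}\sum_j\eta_j\,\partial_a\xi(A_j,Z_j),\qquad J(\beta)=\frac1M\sum_j\xi_jD(\beta,A_j,Z_j)^T,
\]
\[
G=\frac1{\sqrt M}\sum_j\xi_j\{g(\beta,A_j,Z_j)-g(\beta_0,A_j,Z_j)\}.
\]
The summands of $S$ are independent, bounded and centered, so $\E\|S\|^2\le C$. As a function of $u_\beta$, $G$ has Jacobian $J(\beta)$. This matrix is bounded, and $\E J(\beta_0)=I_k$.

\head{Lemma 2:} Under Assumptions 1--3, let $\Theta=\Theta_\delta$ lie inside the neighbourhood of Assumption 3. For every polynomial map $\phi:\R^k\to\R^k$, with Jacobian $\nabla\phi$,
\begin{equation}\label{ibp}
\frac K2\,\E\big\langle(G-G')(\phi(v)-\phi(v'))^T\big\rangle=\E\big[J(\beta_0)V\langle\nabla\phi(v)\rangle^T\big]+\E\big[S\langle\phi(v)\rangle^T\big].
\end{equation}

\head{Proof:} Write $\partial_j=\partial/\partial A_j$. Then $\partial_j\Lambda=\eta_j\{g(\beta,A_j,Z_j)-g(\beta_0,A_j,Z_j)\}$, which is bounded. Next,
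\[
\ell(\theta,\chi(a_2,z))-\ell(\theta,\chi(a_1,z))=\int_{a_1}^{a_2}g(\beta,a,z)\,da,
\]
and the right side is differentiable in $\theta$. For almost every $z$, the function $\ell(\cdot,\chi(a,z))$ is differentiable at $\theta_0$ for some $a$. It is therefore differentiable there for all $a$, with $\partial_a\dot\ell(\chi(a,z))=(0,D(\beta_0,a,z))$. Hence $\partial_jw_\beta=M^{-1/2}\eta_jVD(\beta_0,A_j,Z_j)$. The vector $F=\langle\phi(v)\rangle$ is thus $C^1$ in $A_j$, with
\[
\partial_jF=\frac K2\big\langle(\partial_j\Lambda-\partial_j\Lambda')(\phi(v)-\phi(v'))\big\rangle-\langle\nabla\phi(v)\rangle\,\partial_jw_\beta .
\]
Both $F$ and $\partial_jF$ are integrable. Integration by parts in each $A_j$ gives $M^{-1/2}\sum_j\E[\xi_j(\partial_jF)^T]=\E[SF^T]$, which is \eqref{ibp}. \hfill$\square$

\medskip
No factor $K$ appears on the right side of \eqref{ibp}. This is why Lemma 1, which has no rate, is sufficient.

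\head{Lemma 3:} Under Assumptions 1--4,
\[
V_N:=\frac K2\,\E\langle(v-v')(v-v')^T\rangle\to V,\qquad K\,\E\langle\|v-v'\|^4\rangle\to0 .
\]

\head{Proof:} Fix $0<\epsilon\le1/6$. Choose $\delta$ so small that Lemma 2 applies and that $\|J(\beta)-J(\beta_0)\|\le\epsilon/2$ on $\Theta_\delta$ for all data. Since $\|v-v'\|\le C\sqrt M$, Lemma 1(b) shows that replacing $\Theta$ by $\Theta_\delta$ changes both quantities by $O(KM^2e^{-cM})=o(1)$. We make this replacement, after which Lemma 1(a) still holds.

By Hoeffding's inequality, $\|J(\beta_0)-I_k\|\le\epsilon/2$ outside an event of probability $Ce^{-cM}$. By Cauchy-Schwarz, that event contributes $O(KM^Ce^{-cM})=o(1)$ to the expectations below. On its complement,
\begin{equation}\label{lin}
\|G-G'-(v-v')\|\le\epsilon\|v-v'\| .
\end{equation}

First take $\phi(v)=v$. By Lemma 1(a), the right side of \eqref{ibp} is $V+o(1)$. By \eqref{lin},
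\[
(1-\epsilon)\tr V_N\le\tr V+o(1),\qquad \|V_N-V\|\le\epsilon\tr V_N+o(1).
\]
So $\limsup\|V_N-V\|\le2\epsilon\tr V$. This also holds for the original $\Theta$, and $\epsilon$ is arbitrary.

Now take $\phi(v)=\|v\|^2v$. The right side of \eqref{ibp} has norm at most $C\E\langle\|v\|^2\rangle+C(\E\langle\|v\|^6\rangle)^{1/2}$, which tends to zero. With $n_2=\|v\|^2+\|v'\|^2$, we have
\[
(v-v')^T(\phi(v)-\phi(v'))=\tfrac12n_2\|v-v'\|^2+\tfrac12(\|v\|^2-\|v'\|^2)^2 .
\]
Also $\|\phi(v)-\phi(v')\|\le\frac32n_2\|v-v'\|$, because $\|\nabla\phi(z)\|=3\|z\|^2$ is convex in $z$. Hence \eqref{lin} gives
\[
(G-G')^T(\phi(v)-\phi(v'))\ge\tfrac14n_2\|v-v'\|^2\ge\tfrac18\|v-v'\|^4 .
\]
Taking the trace in \eqref{ibp} proves the second claim. \hfill$\square$

\head{Lemma 4:} Let $\hat\theta_1\to\theta_0$ in probability, and let $W(t)=K\{\ell_1(\hat\theta_1)-\ell_1(\hat\theta_1+t/\sqrt N)\}$. Suppose that $W(t)\to\frac12t^THt$ uniformly on compact sets in probability. Suppose also that, with probability tending to one, $W(t)\ge c\|t\|-C$ whenever $\hat\theta_1+t/\sqrt N\in\Theta$. Then AR has the right shape.

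\head{Proof:} By dominated convergence, the density of $\sqrt N(\theta-\hat\theta_1)$ under $\pi_1$ tends in probability to that of $\mathcal N(0,H^{-1})$ in $L^1((1+\|t\|)dt)$. So $\sqrt N(\theta_1^*-\hat\theta_1)\to0$ and $|Q_1-\mathcal N(0,H^{-1})|_{TV}\to0$ in probability. Finally $\E|\bar Q-\mathcal N(0,H^{-1})|_{TV}\le\E|Q_1-\mathcal N(0,H^{-1})|_{TV}$. \hfill$\square$

\head{Lemma 5:} Let $T$ have density proportional to $e^{-W}$, where $W:\R^d\to[0,\infty]$ is convex and $W(0)=0$.\\
(a) If $W(t)\ge b\|t\|$ for all $t$, then $\E\|T\|^2\le C_d/b^2$.\\
(b) If $W(z)\le1$, then $\|\Pi z\|^2\le C_d\tr\Cov(\Pi T)$ for every linear map $\Pi$.

\head{Proof:} (a) From $W(t/2)\le W(t)/2$ we get $\int e^{-W/2}\le2^d\int e^{-W}$. So $\E e^{b\|T\|/2}\le\E e^{W(T)/2}\le2^d$.

(b) Both $W(t/2)$ and $W((t+z)/2)$ are at most $W(t)+1/2$. So the densities of $T_1=T/2$ and $T_2=(T+z)/2$ are at most $2^{d+1}$ times that of $T$. Therefore $\E\|\Pi(T_m-\E T)\|^2\le2^{d+1}\tr\Cov(\Pi T)$ for $m=1,2$. Since $T_2-T_1=z/2$, the claim follows. \hfill$\square$

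\medskip
The last lemma concerns Example 1, and we drop the subset index from the observations. Let $U=-\ell_1$, and let $\hat\theta_1$ be its lexicographically smallest minimizer on $\R^d$. By convexity and \eqref{ulln}, $\hat\theta_1\to\theta_0$ in probability. Almost surely, the residuals $r_j=y_j-x_j^T\hat\theta_1$ vanish on a set $\mathcal B$ of exactly $d$ indices, whose $x_j$ are linearly independent (\cite{KB}). Put $\sigma_j=\operatorname{sign}r_j$, and let $\mathcal F$ be generated by $\mathcal B$, $\hat\theta_1$ and all the $x_j$ and $\sigma_j$. Let $\dot U(h)$ be the directional derivative of $U$ at $\hat\theta_1$. Fix a small $\delta$ with $\Theta_{2\delta}\subset\Theta$, and let $\Omega=\{\hat\theta_1\in\Theta_\delta\}$.

\head{Lemma 6:} The function $\dot U$ is $\mathcal F$-measurable, $0\le\dot U(h)\le C\|h\|$, and
\begin{equation}\label{knight}
U(\hat\theta_1+h)-U(\hat\theta_1)=\dot U(h)+\sum_{j\notin\mathcal B}(\sigma_jx_j^Th-|r_j|)_+ .
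\end{equation}
Given $\mathcal F$, the $|r_j|$, $j\notin\mathcal B$, are independent, with densities $f(x_j^T(\hat\theta_1-\theta_0)+\sigma_jr)/p_j$ on $r>0$, where $p_j$ normalizes. Let $\Omega_L$ be the event that the sum in \eqref{knight} vanishes for all $\|h\|\le L/M$. For fixed $L$ and large $M$, on $\Omega$,
\begin{equation}\label{nokink}
\mathbb P(\Omega_L\mid\mathcal F)\ge(1-CL/M)^M .
\end{equation}

\head{Proof:} For $r\ne0$ with sign $\sigma$, we have Knight's identity
\[
\rho_\tau(r-z)-\rho_\tau(r)=-z(\tau-1\{r<0\})+(\sigma z-|r|)_+ .
\]
This gives \eqref{knight} and the measurability. By minimality $\dot U\ge0$, so $\dot U(h)\le\dot U(h)+\dot U(-h)=\sum_{j\in\mathcal B}|x_j^Th|$.

Now fix a set of $d$ indices, and condition on all the $x_j$ and on the responses in this set. These determine the point where the $d$ residuals vanish. That point equals $\hat\theta_1$ if and only if the directional derivative of $U$ there is nonnegative, and positive in every lexicographically negative direction. This condition involves the other responses only through the signs of their residuals, which proves the conditional law. On $\Omega$ the $p_j$ are bounded below, so the conditional densities are bounded. Since the $x_j$ are bounded, \eqref{nokink} follows. \hfill$\square$

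\head{Proof of Theorem 1:} We have $N\bar\Sigma^\beta=\sum_iM\Sigma_i^\beta$, a sum of independent copies of $\frac12\langle(v-v')(v-v')^T\rangle$. Its mean is $V_N$, and the variance of each entry is at most $K\E\langle\|v-v'\|^4\rangle$. Lemma 3 gives the convergence in $L^2$.

Given the data, the vectors $\sqrt M(\beta_i-\beta_i^*)$ are independent and centered, and their covariances add up to $N\bar\Sigma^\beta$. The sum of their conditional fourth moments has expectation at most $K\E\langle\|v-v'\|^4\rangle\to0$. Lyapunov's theorem, applied along almost surely convergent subsequences, gives the second claim. \hfill$\square$

\head{Proof of Corollary 1:} Let $w_i$ be the vector $w$ of subset $i$. The differences $\sqrt M(\theta_i^*-\theta_0)-w_i$ are independent and identically distributed, with mean $o(K^{-1/2})$ and, by Lemma 1(a), variance $o(1)$. So $\sqrt N(\bar\theta^*-\theta_0)=K^{-1/2}\sum_iw_i+o_P(1)$. The same expansion holds for $\sqrt N(\hat\theta-\theta_0)$ by \cite[Theorem 5.23]{vdV}. Theorem 1 and the normal approximation of the full posterior complete the proof. \hfill$\square$

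\head{Proof of Theorem 2:} (i) Choose $\delta$ such that the smoothness conditions and $-\nabla^2R\succeq H/2$ hold on $\Theta_\delta$. Put $\Delta=M^{-1}\nabla\ell_1-\nabla R$. Apply Hoeffding's inequality to all pairs of points in a net of $\Theta_\delta$ with mesh $N^{-2/s}$, and extend by the H\"older condition. With probability tending to one,
\[
\|\Delta(\theta)-\Delta(\theta')\|\le C\|\theta-\theta'\|^s\sqrt{\log N/M}+C/N\qquad(\theta,\theta'\in\Theta_\delta).
\]
By \eqref{ulln}, a maximizer $\hat\theta_1$ of $\ell_1$ is consistent, so $\nabla\ell_1(\hat\theta_1)=0$ with probability tending to one. Integrating $\nabla\ell_1$ from $\hat\theta_1$ to a point $\hat\theta_1+t/\sqrt N\in\Theta_\delta$ gives
\[
W(t)=-\int_0^1(1-r)\,t^T\nabla^2R\Big(\hat\theta_1+\frac{rt}{\sqrt N}\Big)t\,dr+O\bigg(\sqrt{\frac{K\log N}{N^s}}\,\|t\|^{1+s}+\frac{\|t\|}{\sqrt N}\bigg).
\]
For points outside $\Theta_\delta$, \eqref{ulln} gives $W(t)\ge cN\ge c\|t\|$. So Lemma 4 applies.

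(ii) Define integers by $\lambda_{m+1}=2^{\lambda_m}$, with $\lambda_1$ so large that $\sum_m\lambda_m^{-s}\le1$, and put
\[
\psi(z)=\sum_m\lambda_m^{-1-s}\cos(\lambda_mz).
\]
Then $|\psi'|\le1$, and $\psi'$ is $s$-H\"older because $\sum_m\lambda_m^{-s}\min(2,\lambda_m|h|)\le C|h|^s$. An observation is a pair $(Y,Z)$ of independent variables, where $Y\sim\mathcal N(\theta,1)$ and $Z$ has density $c_0e^{\psi(z-\theta)}$ on $[0,2\pi)$. Take $\theta_0=0$ and the uniform prior on $\Theta=[-3,3]$. Up to a constant, $\ell=-\frac12(y-\theta)^2+\psi(z-\theta)$. Here $R(\theta)\le-\theta^2/2$ and
\[
R'(\theta)=-\theta-c_0\int_0^{2\pi}\psi'(z)e^{\psi(z+\theta)}dz .
\]
So $R$ is $C^2$, and Assumptions 1 and 2 hold with $H=1+\E\psi'(Z)^2$. Assumption 3 holds with $\chi(a,z)=(a,z)$ and $g=\theta-a$.

Let $m\to\infty$ and set $\lambda=\lambda_m$, $L=\log\lambda$, $K=\lceil(\lambda L)^{2\gamma}\rceil$ and $M=\lceil(\lambda L)^{2-2\gamma}\rceil$. Then $\lambda L\le\sqrt N\sim\lambda L$, and Theorem 1 applies. The frequencies above $\lambda$ contribute at most $N2^{-\lambda}$ to $K\ell_1$. Hence, uniformly on $\Theta$,
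\[
K\ell_1(\theta)=F_0(\theta)+b\cos(\lambda\theta-\varphi)+o(1),\qquad b=K\lambda^{-1-s}\Big|\sum_je^{\mathrm i\lambda Z_j}\Big|,
\]
where $\varphi$ is a random phase and $F_0$ collects the Gaussian terms and the lower frequencies. We have $|F_0''|\le N(1+\lambda_{m-1})\le CNL$ and $|F_0'(\theta)/N-(\bar Y-\theta)|\le1$, where $\bar Y$ is the subset mean. When $|\bar Y|\le1$, the maximum of $F_0$ is thus attained at a critical point $\theta_F\in[-2,2]$.

The variance of $\cos(\lambda Z)$ tends to $1/2$. By the Berry-Esseen theorem, $|\sum_j\cos(\lambda Z_j)|\ge\sqrt M/L$ with probability tending to one, and then $b\ge\sqrt K\lambda^{-s}\ge cN^{(\gamma-s)/2}$.

Let $\mathcal G$ be the grid on which $\cos(\lambda\theta-\varphi)=1$. Its spacing is $2\pi/\lambda\sim2\pi L/\sqrt N$. Consider the interval of length $N^{-2}$ centered at the grid point nearest to $\theta_F$. On it, $F_0\ge F_0(\theta_F)-CL^3$ and $b\{1-\cos(\lambda\theta-\varphi)\}\le1$, since $b\le N$. Using this interval to bound the normalizing constant from below, we obtain
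\[
\pi_1(\theta)\le CN^2\exp\big[CL^3-b\{1-\cos(\lambda\theta-\varphi)\}\big].
\]
At distance more than $\epsilon/\sqrt N$ from $\mathcal G$, the expression in braces is at least $c\epsilon^2/L^2$. Since $b$ exceeds every power of $L$, the mass of this region tends to zero in probability.

Let $\theta,\theta'$ be independent draws from $\pi_1$. With probability tending to one, $\sqrt N|\theta-\theta'|$ is either at most $2\epsilon$ or at least $L$. By Theorem 1 it is bounded in $L^2$. So it tends to zero in probability, and hence in $L^1$. By Jensen's inequality, $\E\int|t|\,\bar Q(dt)\le\E\sqrt N|\theta-\theta'|\to0$. \hfill$\square$

\head{Proof of Theorem 3:} Note that $K/M=K^2/N$. By passing to subsequences, it suffices to treat three cases. We use $W$ from Lemma 4 and the notation of Lemma 6.

\emph{Case $K/M\to0$.} Fix $t$, put $h=t/\sqrt N$ in \eqref{knight}, and multiply by $K$. The first term is $O(\sqrt{K/M})$. On $\Omega$, the second has conditional variance $O(K^2MN^{-3/2})=O(\sqrt{K/M})$ given $\mathcal F$. Its conditional mean is
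\[
\frac{f(0)}{2M}\sum_{j\notin\mathcal B}\frac{(\sigma_jx_j^Tt)_+^2}{p_j}+o_P(1).
\]
By consistency of $\hat\theta_1$, we have $\sigma_j=\operatorname{sign}e_j$ for all but $o_P(M)$ indices. Also, uniformly in $j$, $p_j$ is within $o_P(1)$ of $1-\tau$ if $\sigma_j=1$, and of $\tau$ if $\sigma_j=-1$. So $W(t)\to\frac12f(0)\E(x^Tt)^2=\frac12t^THt$ in probability. Since $W$ is convex, the convergence is uniform on compact sets (\cite{Pollard}), and $W(t)\ge c\|t\|$ for $\|t\|\ge1$ with probability tending to one. Lemma 4 shows that AR has the right shape.

\emph{Case $K/M\to c_1\in(0,\infty)$.} Now $K$, $M$ and $\sqrt N$ have the same order. Fix $L\ge1$. By \eqref{knight} and \eqref{nokink}, with probability at least $e^{-CL}-o(1)$, the event $\Omega$ holds and $W\le CL$ on $\{\|t\|\le2L\}$. Here $C$ does not depend on $L$. Since $W\ge0$ everywhere, the complement of any ball of radius $L$ then has at least $e^{-CL}$ times the mass of that ball. Therefore
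\[
\liminf\E\,\bar Q(\|t\|\ge L)\ge\tfrac12e^{-CL}\qquad\text{for every }L\ge1,
\]
which excludes a Gaussian limit.

\emph{Case $K/M\to\infty$.} Let $\kappa=\min_{\|h\|=1}\dot U(h)$. By \eqref{knight} and Lemma 5(a), on $\Omega$,
\begin{equation}\label{kappa}
N\tr\Sigma_1\le\frac{CN}{K^2\kappa^2}=\frac{CM}{K\kappa^2}.
\end{equation}
We show that $1/\kappa$ is tight by applying Theorem 1 with a different power.

The function $\dot U$ is nonnegative, and it is linear on each of the $2^d$ simplicial cones cut out by the hyperplanes $x_j^Th=0$, $j\in\mathcal B$. By the triangle inequality, $\kappa$ is attained at a unit vector $h_0$ on an extreme ray of one of these cones. Since $d\ge2$, we have $x_j^Th_0=0$ for some $j$. As $x_j=(1,\tilde x_j)$ is bounded, the $\beta$-part of $h_0$ has norm at least $c$.

By \eqref{nokink}, we can choose $0<L_0\le1/2$ with $\mathbb P(\Omega_{L_0}\mid\mathcal F)\ge1/2$ on $\Omega$. Fix $\epsilon\in(0,1)$, let $\tilde K=\lceil M/\epsilon\rceil$, and let $\tilde\Sigma$ be the covariance of the density proportional to $e^{-\tilde KU}$ on $\Theta$. On $\Omega\cap\Omega_{L_0}\cap\{\kappa\le\epsilon\}$,
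\[
\tilde K\{U(\hat\theta_1+L_0h_0/M)-U(\hat\theta_1)\}=\tilde K\kappa L_0/M\le1,
\]
so Lemma 5(b) gives $\tr\tilde\Sigma^\beta\ge c/M^2$, with $c$ independent of $\epsilon$. The event $\Omega\cap\{\kappa\le\epsilon\}$ belongs to $\mathcal F$. Theorem 1, applied to the pair $(\tilde K,M)$, therefore yields
\[
\frac{c}{2M^2}\,\mathbb P(\Omega,\ \kappa\le\epsilon)\le\E\tr\tilde\Sigma^\beta=\frac{\tr V+o(1)}{\tilde KM}\le\frac{\epsilon(\tr V+o(1))}{M^2}.
\]
Thus $\limsup\mathbb P(\kappa\le\epsilon)\le C\epsilon$, and \eqref{kappa} gives $N\Sigma_1\to0$ in probability. By Chebyshev's inequality, $\E\bar Q(\|t\|>\epsilon)\le\E\min(1,N\tr\Sigma_1/\epsilon^2)\to0$, so AR collapses. The convergence of $N\bar\Sigma^\beta$ is Theorem 1. \hfill$\square$

\end{document}
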